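# Generalisation Without Exponential Stability: A Constant-Input Criterion and Tower-Type Sample Complexity for Recurrent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for recurrent predictors trained on one time series assume that the predictor forgets its state exponentially fast under every input. We ask which predictors still generalise when they are only marginally stable, as are finite automata and recurrent neural networks (RNNs) whose recurrent matrix has norm one. As in Eringis et al. (2024), the data come from a stable system driven by i.i.d. noise. We show that 1) such a predictor generalises uniformly if and only if it is uniquely ergodic under every *constant* input, 2) a PAC-Bayes bound then holds, with rate $O(1/\sqrt N)$ for broad subclasses, 3) selecting the better of two five-neuron ReLU RNNs can require a number of samples that is a tower of exponentials, with height proportional to the memory of the data, and 4) for finite-state predictors the sample complexity is linear in the memory, a tower, or infinite, with nothing in between. The criterion fails if the data are only assumed to be weakly dependent.

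## 1 Introduction

Stability is the standard route to generalisation bounds for RNNs that do not grow with the sequence length. Eringis et al. (2024) prove such a bound when both the predictor and the data generator belong to *class $\mathcal S$*, whose members forget their state at a rate $\tau<1$ under every input. Their bound diverges as the rate of the predictor tends to one.

**Contribution.** We keep their assumption on the data and determine what happens at $\tau=1$. Only constant inputs need to be inspected. If each of them leaves the predictor with a single invariant probability measure, then the generalisation gap tends to zero uniformly over all generators with a given memory $T$, whatever their dimension. For reachable predictors this condition is also necessary.

The criterion is the same as for i.i.d. data, but the cost can be very different. An up/down counter modulo $n$ needs $\Theta(T)$ samples when $n$ is a power of two. For every other $n$ it needs a tower of exponentials of height $\Theta(T)$. We classify all reachable finite-state predictors in this way, and exhibit the tower in a small ReLU network.

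**Motivation.** Orthogonal recurrences, input-dependent rotations, latches and counters are used precisely because they do not forget. It is natural to ask when their training loss can be trusted. The question also tests the assumption on the data. Eringis et al. use their generator to obtain weak dependence. For marginally stable predictors, the generator turns out to give strictly more than weak dependence does.

**Generalisation bounds for dynamical systems.** Alquier and Wintenberger (2012) study autoregressive predictors on weakly dependent data. The bound of Eringis et al. has since been complemented by bounds for linear systems with unbounded noise (Petreczky, Al Ahdab and Leth 2026), and by oracle inequalities for exponentially convergent nonlinear systems (Petreczky et al. 2026). Marginal stability appears in Simchowitz et al. (2018) and Ghai et al. (2020), but as a property of a linear data source learned by a particular algorithm. We know of no earlier necessary and sufficient condition on the predictor.

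**Ergodic theorems for random systems.** For a fixed input law, limit theorems follow from contraction on average (Diaconis and Freedman 1999) or from uniqueness of the stationary law (Breiman 1960). Finite-sample results typically assume uniform ergodicity (Glynn and Ormoneit 2002; Kachaiev, Villa and Rosasco 2026). In contrast, we derive estimates that are uniform over all generators from a deterministic property of the predictor.

**Block factors and colourings.** We borrow three tools: the Ramsey bound of Alon and Feldheim (2014), which is close to an argument of Linial (1992); the colour reduction of Cole and Vishkin (1986); and the finitely dependent colouring of Holroyd and Liggett (2016). Our classification is inspired by the trichotomies for local constraints on a line (Holroyd, Schramm and Wilson 2017; Chang, Studený and Suomela 2023). Those results decide whether a local constraint can be satisfied. Here we must control time averages of a state that may depend on the entire past. The new step is to apply Ramsey's theorem to the expected future loss.

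**Outline.** Section 2 sets up the problem and states the result informally. Sections 3 and 4 describe the predictors and the data. Section 5 contains the results and Section 6 the examples. All proofs are in the appendices.

**Notation.** Norms are Euclidean, $\operatorname{osc}V=\sup V-\inf V$, and $\operatorname{Lip}$ is the Lipschitz constant. Put $\operatorname{tow}_0(a)=a$, $\operatorname{tow}_{j+1}(a)=2^{\operatorname{tow}_j(a)}$ and $\operatorname{tow}(j)=\operatorname{tow}_{\lfloor j\rfloor}(1)$. A *block factor with window $m$* is a process obtained by sliding a function of $m$ variables along an i.i.d. sequence. A stationary process is *$m$-dependent* if $(q_t)_{t\le0}$ and $(q_t)_{t>m}$ are independent.

## 2 Problem Formulation and PAC-Bayes Setting

The data form a stationary process $q_t=(y_t,x_t)$ in $\mathbb Q=[0,1]\times\mathbb X$, where $\mathbb X$ is a compact subset of a Euclidean space. Let $D=\operatorname{diam}\mathbb Q$. Labels are scalar only for ease of notation. A predictor computes
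$$s_{t+1}=f(s_t,x_t),\qquad \hat y_t=g(s_t,x_t)$$
from a deterministic initial state $s_0$ in a compact Euclidean set $\mathbb S$.

The read-out $g$ and the loss $\ell$ enter only through $\psi(s,q)=\ell(y,g(s,x))$. If both are Lipschitz, then after rescaling $\psi$ is a *cost*: a function $\mathbb S\times\mathbb Q\to[0,1]$ with
$$|\psi(s,q)-\psi(s',q')|\le\|s-s'\|+\|q-q'\|.$$
The empirical loss and the generalisation loss are
$$\hat{\mathcal L}_N=\frac1N\sum_{t=0}^{N-1}\psi(s_t,q_t),\qquad \mathcal L=\lim_{N\to\infty}\mathbb E\,\hat{\mathcal L}_N .$$
The latter agrees with the definition $\lim_t\mathbb E\,\psi(s_t,q_t)$ of Eringis et al. whenever that limit exists. We write $\hat{\mathcal L}_N(s)$ and $\mathcal L(s)$ to display the initial state.

For a fixed $f$ and a class $\mathfrak D$ of data processes, let
$$\Delta_N(\mathfrak D)=\sup\ \mathbb E\,|\hat{\mathcal L}_N-\mathcal L|,$$
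where the supremum is over data in $\mathfrak D$, initial states and costs. We set $\Delta_N(\mathfrak D)=1$ if one of the limits $\mathcal L$ fails to exist. We say that $f$ *generalises uniformly on $\mathfrak D$* if $\Delta_N(\mathfrak D)\to0$. The *sample complexity* $N_\varepsilon(\mathfrak D)$ is the least $N_0$ such that $\Delta_N(\mathfrak D)\le\varepsilon$ for all $N\ge N_0$.

**Theorem 2.1 (Informal theorem).** *A marginally stable, reachable predictor generalises uniformly on class $\mathcal S$ data of memory $T$ if and only if it is uniquely ergodic under every constant input. Its sample complexity is then at most a tower of height $O(T\ln 2T)$. For finite input alphabets the height is $O(T)$, and this is attained.*

**Proof strategy.** Let $V$ be the expected total loss over a long horizon, as a function of the past noise and the current state. Concentration follows once the oscillation of $V$ is small compared with the horizon.

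Start two copies of the system, one near the maximum of $V$ and one near its minimum, and feed them the same noise. In expectation $V$ moves by at most one per step, so both copies stay near their extremes. By Ramsey's theorem, with a probability that does not depend on the generator, there is a long stretch on which the input is nearly constant *and so is the function* $V(\text{past noise},\cdot)$. On this stretch the two copies average the same function along orbits of the same uniquely ergodic map. The two extremes must therefore be close.

The PAC-Bayes form then comes from the usual change of measure.

**Lemma 2.1 (Germain et al. 2016, Theorem 3).** *Let $X(\theta)$ be bounded, jointly measurable random variables. Fix a prior $\pi$, $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $\hat\rho\ll\pi$ satisfies*
$$E_{\hat\rho}X\le\lambda^{-1}\big[D_{\rm KL}(\hat\rho\|\pi)+\ln(1/\delta)+\ln E_\pi\mathbb E\,e^{\lambda X}\big].$$

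## 3 Class of Dynamical Systems

Throughout, $f:\mathbb S\times\mathbb X\to\mathbb S$ is $L$-Lipschitz. For a finite word $w$ over $\mathbb X$, let $f_w(s)$ be the state reached from $s$ after reading $w$. In particular $f_x=f(\cdot,x)$.

**Definition 3.1.** The system $f$ is

- *marginally stable* with constant $C\ge1$ if $\operatorname{Lip}(f_w)\le C$ for all words $w$;
- *frozen-ergodic* if each $f_x$, $x\in\mathbb X$, has exactly one invariant probability measure;
- *reachable* if the states $f_w(s_*)$ are dense in $\mathbb S$ for some $s_*$.

Reachability can always be arranged by restricting $\mathbb S$ to the closure of the states accessible from the initial state.

**Examples of marginally stable systems.** The sufficient conditions for class $\mathcal S$ in Eringis et al. (2024, Lemma A.6) give $\operatorname{Lip}(f_w)\le C\tau^{|w|}$ with $\tau<1$. Marginal stability is the case $\tau=1$. On any compact invariant set, it covers RNNs $f(s,x)=\sigma(As+Bx+b)$ with $\operatorname{Lip}(\sigma)\|A\|_2\le1$, and state-affine systems $A(x)s+b(x)$ with $\|A(x)\|_2\le1$. It also covers every system with finitely many states.

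**Examples of frozen-ergodic systems.** It suffices that each constant input drives all states to one equilibrium, as in the usual step-response test. No forgetting is required, however, since irrational rotations of a circle also qualify. On a finite state set the condition says that each $f_x$ has exactly one cycle, counting fixed points as cycles.

## 4 Assumptions on Data and Predictors

Recall that a system with bounded state set $\mathbb S_g$ is of class $\mathcal S$ if it has three properties:

- Each bi-infinite input has a unique steady-state trajectory. After $t$ steps, any other trajectory is within $C_g\tau_g^{\,t}$ times its initial distance from it, where $\tau_g<1$.
- The steady state is Lipschitz in the past inputs, with weight $L_v\tau_g^{\,k-1}$ on lag $k$.
- The output map is Lipschitz, with constant $L_g$ in each argument.

**Assumption 4.1 (Data generator; Eringis et al. 2024).** The process $q$ is the steady-state output of a class $\mathcal S$ system driven by a bounded i.i.d. process $e$.

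Thus $q_t=H(\xi_t)$, where $\xi_t=(e_t,e_{t-1},\dots)$ and $H$ is continuous in the product topology.

**Definition 4.1 (Memory).** The class $\mathfrak G(T)$, $T\in\mathbb N$, consists of the processes that satisfy Assumption 4.1 with
$$\|H(\xi)-H(\xi')\|\le D\,2^{-\lfloor j/T\rfloor}\quad\text{whenever $\xi,\xi'$ agree in their first $j$ entries.}\tag{1}$$

Every generator has finite memory. Indeed, the left side of (1) is at most $D\min\{1,K_g\tau_g^{\,j-1}\}$ for $j\ge1$, where $K_g=\max\{1,C_gL_g\operatorname{diam}(\mathbb S_g)/D\}$. So we may take
$$T=1+\lceil\ln(2K_g)/(1-\tau_g)\rceil .$$

Conversely, every block factor with window at most $T$ of finitely valued noise lies in $\mathfrak G(T)$. Encode the noise symbols, and the possible strings of the last $T-1$ symbols, by standard basis vectors. The resulting shift register is of class $\mathcal S$ with $\tau_g=2^{-1/T}$, $C_g=L_v=2$ and $L_g=D$.

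We compare $\mathfrak G(T)$ with two other classes. The class $\mathfrak I$ consists of the finitely valued i.i.d. processes. The class $\mathfrak W(\vartheta)$ consists of the stationary processes whose weak dependence coefficient $\theta_\infty$ (Rio 2000) is at most $\vartheta$. This means that
$$\big|\mathbb E[F(q_1,\dots,q_n)\mid q_t,\ t\le0]-\mathbb EF(q_1,\dots,q_n)\big|\le\vartheta\quad\text{a.s.}\tag{2}$$
for all $n$ and all $F$ with $|F(a)-F(b)|\le\sum_i\|a_i-b_i\|$. Resampling the noise up to time $0$ shows that
$$\mathfrak I\subset\mathfrak G(T)\subset\mathfrak W(2TD).$$
Every $m$-dependent process lies in $\mathfrak W(2mD)$, as one sees by freezing the first $m$ arguments of $F$.

**Assumption 4.2 (Parameterisation).** The predictors $(f_\theta,\psi_\theta,s_{0,\theta})$ depend measurably on $\theta$ in a compact set $\Theta$, and $f_\theta(s,x)$ is jointly continuous. Each $f_\theta$ is frozen-ergodic and marginally stable, with common $\mathbb S$, $L$ and $C$.

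## 5 Results

Implied constants may depend on the predictor, or the family of predictors, and on $\varepsilon$. They never depend on $T$ or on the generator. Put $T^*=T$ if $\mathbb X$ is finite, and $T^*=T\ln 2T$ otherwise.

**Theorem 5.1 (Constant-input criterion).** *Let $f$ be marginally stable and reachable. The following are equivalent:*

1. *$f$ is frozen-ergodic;*
2. *$f$ generalises uniformly on $\mathfrak G(T)$ for every $T$;*
3. *$f$ generalises uniformly on $\mathfrak I$.*

*In that case, for data in $\mathfrak G(T)$ the loss $\mathcal L$ does not depend on the initial state, and*
$$N_\varepsilon(\mathfrak G(T))\le\operatorname{tow}(O(T^*)).$$
*Reachability is needed only for $3\Rightarrow1$.*

**Theorem 5.2 (PAC-Bayes bound).** *Under Assumption 4.2, for each $\varepsilon\in(0,1)$ and $T$ there is $\Gamma\le\operatorname{tow}(O(T^*))$ with the following property. For all data in $\mathfrak G(T)$, every prior $\pi$, and all $N\ge1$, $\lambda>0$, $\delta\in(0,1]$, with probability at least $1-\delta$,*
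$$\forall\hat\rho\ll\pi:\quad E_{\hat\rho}\mathcal L\le E_{\hat\rho}\hat{\mathcal L}_N+\varepsilon+\frac1\lambda\Big[D_{\rm KL}(\hat\rho\|\pi)+\ln\frac1\delta+\frac{\lambda^2\Gamma^2}{8N}+\frac{\lambda\Gamma}{N}\Big].\tag{3}$$
*One may take $\varepsilon=0$ in each of the following cases:*

- **(a)** *$\mathbb S$ is finite.*
- **(b)** *The $f_\theta$ are affine in $s$, and the $\psi_\theta$ are polynomials in $s$ of bounded degree.*
- **(c)** *There are $k$ and $\eta>0$ such that $\operatorname{Lip}(f_{\theta,w})\le1/(2C)$ for all $\theta$ and all words $w$ of length $k$ whose letters lie in a set of diameter at most $\eta$.*

With $\varepsilon=0$, (3) has the Catoni-like form obtained by Eringis et al., and $\lambda=\sqrt N$ gives the rate $O(1/\sqrt N)$. Case (b) includes state-affine models with a linear read-out and square loss. By continuity, case (c) holds if $\mathbb S$ is a convex body, $\partial f_\theta/\partial s$ is jointly continuous, and $\operatorname{Lip}(f_{\theta,x}^{\,j})\le C'\tau^j$ with $\tau<1$. So for smooth, marginally stable systems it is enough to check exponential stability on constant inputs.

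The tower cannot be avoided by a better proof or a better selection rule.

**Theorem 5.3 (Lower bound for a ReLU RNN).** *There is a ReLU RNN with five neurons, a finite input alphabet and $\|A\|_2=1$ that satisfies Assumption 4.2 and case (c). It has two affine read-outs $h_+,h_-$ with the following property under the absolute loss. Take any algorithm, possibly randomised, that selects one of them from $q_0,\dots,q_{N-1}$.*

1. *If $T\ge4$ and $N\le\operatorname{tow}(T-4)$, then for some data in $\mathfrak G(T)$, with probability at least $1/4$, the generalisation loss of the selected predictor exceeds that of the other by at least $1/16$.*
2. *For every $N$, the same happens for some $1$-dependent data.*

For finite systems we determine the dependence on $T$ in every case. Let $\mathcal P$ be the set of $p\ge1$ such that $f_w$ has at least two cycles for some word $w$ of length $p$. These are the periods at which a periodic input can sustain two different regimes.

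**Theorem 5.4 (Trichotomy).** *Let $\mathbb S$ and $\mathbb X$ be finite and let $f$ be reachable. For every sufficiently small $\varepsilon>0$ and all sufficiently large $T$ and $\vartheta$, exactly one row of the following table applies.*

| Type | Condition | $N_\varepsilon(\mathfrak I)$ | $N_\varepsilon(\mathfrak G(T))$ | $N_\varepsilon(\mathfrak W(\vartheta))$ |
|---|---|---|---|---|
| I | $\mathcal P$ is not cofinite | finite | $\Theta(T)$ | finite |
| II | $\mathcal P$ is cofinite and $1\notin\mathcal P$ | finite | $\operatorname{tow}(\Theta(T))$ | $\infty$ |
| III | $1\in\mathcal P$ | $\infty$ | $\infty$ | $\infty$ |

The type is computable. Each set $\{f_w:|w|=p\}$ determines the next, so these sets form an eventually periodic sequence.

**The role of the data generator.** A class $\mathcal S$ generator cannot avoid long, nearly constant stretches, although it can make them as rare as the reciprocal of a tower. A $1$-dependent process can avoid them altogether. Hence no argument that uses only $\theta_\infty$, or any coefficient that vanishes beyond the range of dependence, can prove Theorem 5.1.

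**The role of marginal stability.** It cannot be dropped. Let $\mathbb X=\{0,1\}$, with state $(b,z)\in\{0,1\}\times[0,1]$. On input $x$, move to $(x,z/2)$ if $x=b$, and to $(x,\min\{8z,1\})$ otherwise. Each $f_x$ has a globally attracting fixed point. Under fair coin tosses, $\log_2z_t$ is a random walk with positive drift, capped at $0$. So the cost $\psi=z$ has the same positive $\mathcal L$ for all $z_0>0$, while $\hat{\mathcal L}_N\le8^Nz_0$. Thus $\Delta_N(\mathfrak I)\not\to0$.

**Limitations.** The generators in the lower bounds have moderate class $\mathcal S$ constants but very large dimension. Like the bound of Eringis et al., our statements place no restriction on that dimension. For exponentially stable predictors their constants are far better than ours. Theorem 5.3 concerns selection from the hypothesis class, which includes sampling from a posterior; it does not restrict improper learners.

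## 6 Illustrative Examples

**Counters.** Let $\mathbb S=\mathbb Z/n\mathbb Z$ with $n\ge2$, let $\mathbb X=\{-1,1\}$, and let $f(s,x)=s+x$. The map $f_w$ has one cycle exactly when the sum of $w$ is coprime to $n$. In particular $1\notin\mathcal P$.

If $n$ is a power of two, no odd $p$ lies in $\mathcal P$, and the counter has type I. If an odd prime $r$ divides $n$, then $\mathcal P$ contains all even $p$ (sum $0$) and all odd $p\ge r$ (sum $r$), and the counter has type II. The parity automaton, with inputs $0$ and $1$, has type III.

**Rotations.** Let $f(s,x)=e^{2\pi ix}s$ on the unit circle, where the compact set $\mathbb X\subset\mathbb R$ contains an irrational number. This predictor never forgets its initial state. By Theorem 5.1 it generalises uniformly on $\mathfrak G(T)$ exactly when $\mathbb X$ contains no rational number.

**The network of Theorem 5.3.** The input is $x=(v,u)\in\{0,\dots,5\}\times\{-1,0,1\}$. For a state $s=(s^1,\dots,s^5)$, write $a=(s^2+s^3)/2$ and $\mu=(s^4-s^5)/2$. Set
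$$f(s,x)=\operatorname{ReLU}\Big(v,\ \frac{v-s^1}2,\ \frac{s^1-v}2,\ a+\mu+u,\ a-\mu-u\Big),\qquad h_\pm=\frac{4\pm\mu}8,\tag{4}$$
with $s_0=0$. The first three neurons detect a change in $v$. The last two store the number $\mu$, to which $u$ writes. A small stored value is kept exactly while $v$ keeps changing, and is halved whenever $v$ repeats.

## 7 Conclusion

For marginally stable predictors and class $\mathcal S$ data, constant inputs decide whether uniform generalisation is possible. For finite-state predictors, periodic inputs decide whether its cost is linear or a tower in the memory of the data. The linear case is also exactly the one in which weak dependence suffices.

We leave open whether the height $O(T\ln2T)$ can be reduced to $O(T)$ for infinite input sets, and which intermediate growth rates occur for continuous state spaces.

## A Appendix

Fix data in $\mathfrak G(T)$ and a cost $\psi$, and let $x(\xi)$ be the input component of $H(\xi)$. The pair $Z_t=(\xi_t,s_t)$ is a Markov chain with transition operator
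$$PV(\xi,s)=\mathbb E\,V\big((e_1,\xi),\,f(s,x(\xi))\big).$$
Define
$$c(\xi,s)=\psi(s,H(\xi)),\qquad V_n=\sum_{t=0}^{n-1}P^tc,$$
$$\Omega_n=\max_{j\le n}\operatorname{osc}V_j,\qquad \Lambda_n=\max_{j\le n}\sup_\xi\operatorname{Lip}V_j(\xi,\cdot).$$
The data do not depend on the predictor's state, so marginal stability gives $\Lambda_n\le Cn$. Also $PV_n-V_n=P^nc-c$, and therefore
$$|P^tV_n-V_n|\le t.\tag{5}$$
Let $\omega(j)$ be the supremum of $\|x(\xi)-x(\xi')\|$ over pairs that agree in their first $j$ entries. By (1), $\omega(j)\le D2^{-\lfloor j/T\rfloor}$. If $\mathbb X$ is finite, then $\omega(m)=0$ for some $m=O(T)$.

### A.1 Lemmas

**Lemma A.1 (Alon and Feldheim 2014).** *In a block factor with window $m$ and at most $r$ values, $k$ given consecutive terms are equal with probability at least*
$$\beta(m,k,r)=\operatorname{tow}_{m-1}(rk)^{-(m+k)}.$$

*Proof.* We recall the argument in order to fix the constant. Assume $k\ge2$, let $\chi$ be the sliding function, and put $n=\operatorname{tow}_{m-1}(rk)$. Let $G_j$ be the digraph on increasing $j$-tuples from $\{1,\dots,n\}$ with edges $(a_1,\dots,a_j)\to(a_2,\dots,a_{j+1})$ for $a_1<\dots<a_{j+1}$. Given $e_1,\dots,e_n$, colour the vertices of $G_m$ by $\chi(e_{a_1},\dots,e_{a_m})$.

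Suppose there is no monochromatic path with $k$ vertices. Append to each colour the number of vertices of the longest monochromatic path ending there. This gives a proper colouring with $r(k-1)$ colours.

A proper colouring of $G_j$ with $b$ colours yields one of $G_{j-1}$ with $2^b$ colours: assign to each tuple the set of colours of its extensions to the left. Since $G_1$ is complete, $n\le\operatorname{tow}_{m-1}(r(k-1))$, which is false.

So some increasing subsequence of length $m+k-1$ always realises the event. There are at most $n^{m+k}$ such subsequences, and all have the same law. ∎

**Lemma A.2 (Nearly constant inputs).** *Let $f$ be frozen-ergodic and $\varepsilon>0$. There is $k$ such that any two trajectories whose first $k$ inputs all lie in a common set of diameter at most $1/k$ satisfy*
$$\Big|\frac1k\sum_{t<k}\big(\phi(s_t)-\phi(s'_t)\big)\Big|\le\varepsilon\quad\text{for all $1$-Lipschitz }\phi .$$
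*Under Assumption 4.2, one $k$ serves all $\theta$.*

*Proof.* Otherwise there is a counterexample for each $k$, with $\phi$ normalised to vanish at a fixed state. Pass to a subsequence along which the parameters converge, the input sets shrink to a point $x$, the functions $\phi$ converge uniformly, and both empirical measures converge weakly. Let $f$ be the limiting system.

For continuous $\varphi$, the average of $\varphi(f_x(s_t))-\varphi(s_t)$ differs from $(\varphi(s_k)-\varphi(s_0))/k$ by $o(1)$. So both limit measures are $f_x$-invariant. Their integrals of the limiting $\phi$ differ by at least $\varepsilon$, which contradicts uniqueness. ∎

**Lemma A.3 (Remote past).** *If $\xi,\xi'$ agree in their first $m$ entries, then*
$$|V_n(\xi,s)-V_n(\xi',s)|\le2TD+L\Lambda_n\sum_{j\ge m}\omega(j).$$

*Proof.* Let $d_n(m)$ be the supremum of the left side. From $V_{n+1}=c+PV_n$ we get
$$d_{n+1}(m)\le D2^{-\lfloor m/T\rfloor}+L\Lambda_n\omega(m)+d_n(m+1).$$
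Iterate, using $d_0=0$ and $\sum_{j\ge0}2^{-\lfloor j/T\rfloor}=2T$. ∎

**Lemma A.4 (Oscillation bound).** *Let $f$ be frozen-ergodic and $\varepsilon>0$. There is $M\le\operatorname{tow}(O(T^*))$ such that*
$$\Omega_n\le\varepsilon\Lambda_n+M$$
*for all $n$, all costs and all data in $\mathfrak G(T)$. Under Assumption 4.2, one $M$ serves all $\theta$.*

*Proof.* We prove the bound with $5\varepsilon$ in place of $\varepsilon$. Since $\Lambda_n$ is nondecreasing, it suffices to bound $\Omega=\operatorname{osc}V$ for $V=V_n$. Fix any $\Lambda>\Lambda_n$.

*The colouring.* Take $k$ from Lemma A.2. Choose $1\le m=O(T^*)$ with
$$L\sum_{j\ge m}\omega(j)\le\varepsilon,\qquad \omega(m)\le\frac1{3k}.$$
Let $[\xi]$ be $\xi$ with all entries after the first $m$ replaced by a fixed noise value. By Lemma A.3,
$$|V(\xi,s)-V([\xi],s)|\le2TD+\varepsilon\Lambda.\tag{6}$$

Partition $\mathbb X$ into finitely many Borel cells of diameter at most $1/(3k)$. Fix $s_\circ\in\mathbb S$ and a finite $\varepsilon$-net, in the supremum norm, of the compact set of $1$-Lipschitz functions vanishing at $s_\circ$. The *colour* of $\xi$ consists of the cell containing $x([\xi])$ and the first element of the net that is within $\varepsilon$ of
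$$\big(V([\xi],\cdot)-V([\xi],s_\circ)\big)/\Lambda.$$
It is a measurable function of the first $m$ entries of $\xi$. The number $r$ of colours does not depend on $n$, $T$, the cost or the generator.

*The two copies.* Choose starting points with $V(Z_0^+)\ge\sup V-1$ and $V(Z_0^-)\le\inf V+1$. Run both chains with the same noise $e_1,e_2,\dots$, and set
$$R=\Omega-\frac1k\sum_{t=m}^{m+k-1}\big(V(Z_t^+)-V(Z_t^-)\big).$$
Then $R\ge0$, and (5) gives $\mathbb ER\le2(m+k)$.

For $t\ge m$ we have $[\xi_t^+]=[\xi_t^-]$, so the two copies have the same colour. Let $E$ be the event that this colour is constant for $m\le t<m+k$. By Lemma A.1, $\mathbb P(E)\ge\beta=\beta(m,k,r)$.

On $E$, the inputs of both copies at these times lie in one set of diameter at most $1/k$. If $\phi$ is the common element of the net, then (6) gives
$$V(Z_t^+)-V(Z_t^-)\le4TD+4\varepsilon\Lambda+\Lambda\big(\phi(s_t^+)-\phi(s_t^-)\big).$$
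Average over $t$ and apply Lemma A.2. This gives $R\ge\Omega-4TD-5\varepsilon\Lambda$ on $E$. Comparing with $\mathbb ER$ yields
$$\Omega\le5\varepsilon\Lambda+4TD+2(m+k)/\beta.$$
Let $\Lambda\downarrow\Lambda_n$. Since $k$ and $r$ do not depend on $T$, the last two terms are at most $\operatorname{tow}(O(T^*))$. ∎

The next lemma is the standard martingale argument based on the Poisson equation; compare Glynn and Ormoneit (2002).

**Lemma A.5.** *If $\Omega_n=o(n)$, then $\mathcal L$ exists and does not depend on $s_0$. For all $n,N\ge1$ and $\lambda>0$,*
$$\mathbb E(\hat{\mathcal L}_N-\mathcal L)^2\le\frac{2\Omega_N}N,\qquad \ln\mathbb E\,e^{\lambda(\mathcal L-\hat{\mathcal L}_N)}\le\frac{\lambda\Omega_n}{n}+\frac{\lambda\Omega_n}N+\frac{\lambda^2\Omega_n^2}{8N}.$$

*Proof.* Since $V_{n+n'}=V_n+P^nV_{n'}$, the sequence $\sup V_n$ is subadditive and $\inf V_n$ is superadditive. By Fekete's lemma and $\Omega_n=o(n)$, there is a number $\mathcal L$ with $\inf V_n\le n\mathcal L\le\sup V_n$ for all $n$. Hence $|V_n-n\mathcal L|\le\Omega_n$, and $\mathbb E\hat{\mathcal L}_N=\mathbb EV_N(Z_0)/N\to\mathcal L$.

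Put $a_t=c(Z_t)-\mathcal L\in[-1,1]$. We have
$$\Big(\sum_{t<N}a_t\Big)^2\le2\sum_{t<N}a_t\sum_{t\le j<N}a_j.$$
Given $Z_t$, the inner sum has mean $V_{N-t}(Z_t)-(N-t)\mathcal L$, which is at most $\Omega_N$ in absolute value. This proves the first bound.

For the second, let $U=\frac1n\sum_{j<n}V_j$. Then $\operatorname{osc}U\le\Omega_n$ and $U-PU=c-V_n/n$. Therefore
$$\sum_{t<N}a_t=\sum_{t<N}\Big(\frac{V_n(Z_t)}n-\mathcal L\Big)+\big(U(Z_0)-U(Z_N)\big)+\sum_{t<N}\big(U(Z_{t+1})-PU(Z_t)\big).$$
The first two terms are at most $N\Omega_n/n$ and $\Omega_n$ in absolute value. The third is a martingale whose increments have conditional range at most $\Omega_n$. Apply Hoeffding's lemma to each increment. ∎

### A.2 Supporting Lemmas

A *corruption* of a data process is defined by a finite set $F\subset\mathbb X$ and a rate $\gamma\in(0,1)$. Independently at each time, and independently of the data, the input is replaced with probability $\gamma$ by a uniform element of $F$. Corruption preserves stationarity, $m$-dependence and membership of $\mathfrak I$.

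**Lemma A.6.** *Let $f$ be reachable. Suppose it generalises uniformly on a class $\mathfrak D$ that contains all corruptions of $q$. Then, under $q$, for all costs and all $s,s'$,*
$$\mathbb E|\hat{\mathcal L}_N(s)-\hat{\mathcal L}_N(s')|\le2\Delta_N(\mathfrak D).$$

*Proof.* By continuity at fixed $N$, we may assume $s=f_w(s_*)$ and $s'=f_{w'}(s_*)$. Corrupt $q$ using a set $F$ that contains the letters of $w$ and $w'$.

The event that the first $|w|$ inputs are replaced by $w$ has positive probability. It is independent of the corrupted data from time $|w|$ on. Conditionally on this event, $\hat{\mathcal L}_N(s_*)$ therefore converges in probability to both $\mathcal L(s_*)$ and $\mathcal L(s)$. The same applies to $w'$, so $\mathcal L(s)=\mathcal L(s')$.

The triangle inequality gives the claim for the corrupted data. Now let $\gamma\to0$ with $N$ fixed. ∎

**Lemma A.7 (Cole–Vishkin reduction).** *For every $j\ge1$ there are finitely valued i.i.d. variables $e_t$ and a function $\kappa_j$ with values in $\{0,\dots,5\}$ such that*
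$$0<\mathbb P\big(\kappa_j(e_0,\dots,e_j)=\kappa_j(e_1,\dots,e_{j+1})\big)\le\frac1{2\operatorname{tow}(j-1)}.$$

*Proof.* Let $R_0=6$ and $R_{i+1}=2^{R_i/2}$. Regard the symbols of an alphabet of size $R_{i+1}$ as strings of $R_i/2$ bits. Map a pair $a\ne a'$ to the first position where they differ, together with the bit of $a'$ there. Map equal pairs arbitrarily. There are $R_i$ possible values, and if $a\ne a'\ne a''$ then $(a,a')$ and $(a',a'')$ receive different values.

Take $e_t$ uniform on $R_j$ symbols, and apply these maps to adjacent pairs $j$ times to define $\kappa_j$. The two values in the statement differ unless $e_t=e_{t+1}$ for some $0\le t\le j$. This has probability at most $(j+1)/R_j$.

Put $b=\operatorname{tow}(j-1)\ge j$. Induction from $R_1=8$ gives $R_j\ge4\cdot2^b\ge2b(b+1)$, which proves the upper bound. The probability is positive because $e_0,\dots,e_{j+1}$ can all coincide. ∎

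We also use Theorem 1 of Holroyd and Liggett (2016):

**(HL)** *There is a stationary $1$-dependent process $v$ with values in $\{0,1,2,3\}$ such that almost surely $v_t\ne v_{t+1}$ for all $t$.*

In the next two lemmas $\mathbb S$ and $\mathbb X$ are finite, $\nu=|\mathbb S|$ and $J=(\nu^\nu)!$.

**Lemma A.8 (Periods).** *The following are equivalent:*

1. *$\mathcal P$ is cofinite.*
2. *$jJ+1\in\mathcal P$ for some $j\ge1$.*
3. *There are nonempty words $w,w'$ of coprime lengths such that $f_w=f_{w'}$ and this map has at least two cycles.*

*Proof.* Clearly 1 implies 2. Given 2, take a witness $w$ of length $jJ+1>\nu^\nu$. Two of its prefixes of length at most $\nu^\nu$ induce the same map. Repeating the segment between them gives $w'$ with $f_{w'}=f_w$. The difference $|w'|-|w|$ divides $J$, so the lengths are coprime.

Given 3, concatenations of $w$ and $w'$ have all sufficiently large lengths. They induce powers of $f_w$, which have at least two cycles. ∎

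The marker construction in the next lemma follows Holroyd, Schramm and Wilson (2017). Call a sequence *$K$-proper* if any two entries at distance between $1$ and $K$ differ.

**Lemma A.9.** *Let $\mathcal P$ be cofinite. There are integers $K,\varrho$, a constant $\alpha>0$, a map $\Phi$, a cost and states $s,s'$ with the following property. Let $\bar v$ be stationary with values in $\{0,\dots,5\}^K$, and let $q_t=\Phi(\bar v_{t-2\varrho},\dots,\bar v_t)$. If $N\ge K$ and $\bar v$ is $K$-proper on $[-2\varrho,N)$ with probability at least $1-1/(4K)$, then*
$$\mathbb E|\hat{\mathcal L}_N(s)-\hat{\mathcal L}_N(s')|\ge\alpha.$$

*Proof.* Take $w,w'$ from Lemma A.8, two cycles $O,O'$ of $f_w$, and $K=|w||w'|$.

Given a bi-infinite $K$-proper sequence, go through the $6^K$ symbols in order. In each round, mark the sites carrying the current symbol that have no earlier mark within distance $K$. Consecutive marks are then between $K+1$ and $2K+1$ apart. Since $|w|$ and $|w'|$ are coprime, each gap can be filled by a concatenation of $w$ and $w'$ chosen according to its length. This defines the inputs. Give label $1$ to the first position of each copy of $w$ or $w'$, and label $0$ to the other positions.

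The result at a site depends only on the symbols within distance $\varrho=K6^K+2K+1$. Let $\Phi$ be this local rule, extended arbitrarily to windows that are not proper.

Let $G$ be the event that $\bar v$ is $K$-proper on $[-2\varrho,N)$. A finite proper sequence extends to a bi-infinite one. So on $G$, the data $q_0,\dots,q_{N-1}$ form a segment of a labelled concatenation, and any $K$ consecutive labels in it include a $1$. By stationarity $\mathbb P(y_0=1)\ge3/(4K)$. Hence $\mathbb P(G\cap\{y_0=1\})\ge1/(2K)$.

Take $s\in O$, $s'\in O'$ and $\psi=\gamma\,y\,\mathbf 1_O$, with $\gamma>0$ small enough that $\psi$ is a cost. On $G\cap\{y_0=1\}$, the two trajectories lie in $O$ and $O'$ respectively at every $t<N$ with $y_t=1$. So $\hat{\mathcal L}_N(s)\ge\gamma/K$ and $\hat{\mathcal L}_N(s')=0$. Take $\alpha=\gamma/(2K^2)$. ∎

### A.3 Proofs of Main Results

**Proof of Theorem 5.1.** *$1\Rightarrow2$.* Apply Lemma A.4 with accuracy $\varepsilon^2/(4C)$. Since $\Lambda_n\le Cn$, we get $\Omega_n\le\varepsilon^2n/4+M$. As $\varepsilon$ is arbitrary, $\Omega_n=o(n)$ and Lemma A.5 applies. It gives
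$$\Delta_N(\mathfrak G(T))^2\le\varepsilon^2/2+2M/N.$$
Thus $N_\varepsilon(\mathfrak G(T))\le\lceil4M/\varepsilon^2\rceil$.

*$2\Rightarrow3$* holds because $\mathfrak I\subset\mathfrak G(1)$.

*$3\Rightarrow1$.* Apply Lemma A.6 to the constant data $(0,x)$ and a cost $\phi(s)$. It shows that the oscillation of $\frac1N\sum_{t<N}\phi\circ f_x^t$ tends to zero. Integrating, all $f_x$-invariant probability measures agree on $\phi$. Such $\phi$ span the Lipschitz functions, so there is at most one such measure. One exists by compactness. ∎

**Proof of Theorem 5.2.** Lemma A.4 gives $\Omega_n\le\varepsilon n/2+M$, uniformly in $\theta$. Take $n=\lceil2M/\varepsilon\rceil$ and $\Gamma=2M+1$. Then $\Omega_n/n\le\varepsilon$ and $\Omega_n\le\Gamma$. Now (3) follows from Lemmas A.5 and 2.1.

For $\varepsilon=0$ it suffices to show that $\sup_n\Omega_n\le\operatorname{tow}(O(T^*))$, and to let $n\to\infty$ in Lemma A.5.

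*Cases (a) and (b).* Every $V_n(\xi,\cdot)$ lies in a fixed finite-dimensional space. In case (a) it is the space of all functions on $\mathbb S$. In case (b) it is the space of polynomials of bounded degree restricted to $\mathbb S$, which is closed under averaging and under composition with the $f_{\theta,x}$.

On this space the seminorms $\operatorname{Lip}$ and $\operatorname{osc}$ both vanish exactly on the constants. So $\operatorname{Lip}\le\kappa\operatorname{osc}$ for some $\kappa>0$, and $\Lambda_n\le\kappa\Omega_n$. Lemma A.4 with accuracy $1/(2\kappa)$ yields $\Omega_n\le2M$.

*Case (c).* Choose $m=O(T)$ with $\omega(m)\le\eta/3$. Colour $\xi$ by the cell of $x([\xi])$ in a partition of $\mathbb X$ into $r$ cells of diameter at most $\eta/3$. Put $b=m+k$. Call $i\ge0$ *good* if the colours at times $ib+m,\dots,(i+1)b-1$ agree.

For any fixed $\xi_0$ these events are independent. By Lemma A.1, each has probability at least $\beta=\beta(m,k,r)$. If $I$ of the indices $i<\lfloor t/b\rfloor$ are good, then
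$$\operatorname{Lip}(f_{\theta,x_0\cdots x_{t-1}})\le C^{I+1}(2C)^{-I}=C2^{-I}.$$
Taking expectations and summing over $t$,
$$\Lambda_n\le C\sum_{t\ge0}(1-\beta/2)^{\lfloor t/b\rfloor}=2Cb/\beta .$$
Apply Lemma A.4 with accuracy $1$. ∎

**Proof of Theorem 5.4.** If $1\in\mathcal P$, then $\mathcal P$ contains every positive integer. So the three types are exclusive and exhaustive. The system is frozen-ergodic exactly when $1\notin\mathcal P$. Theorem 5.1 therefore gives row III, the column for $\mathfrak I$, and the upper bound in row II. Four claims remain.

***Type II on $\mathfrak G(T)$.*** Take the objects of Lemma A.9 and put $j=\lfloor(T-2\varrho-1)/K\rfloor$. For $1\le d\le K$, let the $d$-th coordinate of $\bar v_t$ be $\kappa_j(e_{t-jd},\dots,e_{t-d},e_t)$. The resulting data form a block factor with window at most $T$.

By Lemma A.7, $\mathbb P(\bar v_t=\bar v_{t+d})\le1/\operatorname{tow}(j-1)$. A union bound shows that, for large $T$, Lemma A.9 applies with
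$$N=\big\lfloor\operatorname{tow}(j-1)/(4K^2)\big\rfloor-2\varrho\ \ge\ \operatorname{tow}\big(T/(2K)\big).$$
By Theorem 5.1, $\mathcal L(s)=\mathcal L(s')$. Hence $\Delta_N(\mathfrak G(T))\ge\alpha/2$.

***Type II on $\mathfrak W(\vartheta)$.*** Let the $d$-th coordinate of $\bar v$ interleave $d$ copies of the process (HL), with all copies for all $d$ independent. Then $\bar v$ is stationary, $K$-dependent and almost surely $K$-proper. The data of Lemma A.9 and all their corruptions are $(K+2\varrho)$-dependent. They lie in $\mathfrak W(\vartheta_0)$ with $\vartheta_0=2(K+2\varrho)D$.

If $\Delta_N(\mathfrak W(\vartheta_0))$ tended to zero, Lemmas A.6 and A.9 would contradict each other. So $N_\varepsilon(\mathfrak W(\vartheta))=\infty$ for small $\varepsilon$ and all $\vartheta\ge\vartheta_0$.

***Type I on $\mathfrak G(T)$.*** For the lower bound, take constant inputs, the cost $\psi=y$, and $y_t=\max\{e_{t-T+1},\dots,e_t\}$, where $e_t\in\{0,1\}$ and $\mathbb P(e_t=0)=2^{-1/T}$. Then $\mathcal L=1/2$, while $\hat{\mathcal L}_T=0$ with probability at least $1/4$. So $\Delta_T\ge1/8$.

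For the upper bound, take $m=O(T)$ with $\omega(m)=0$. By Lemma A.8 there is $p\notin\mathcal P$ with $m\le p\le m+J$. Let $V=V_n$, $\Omega$, $[\xi]$ and $Z_t^\pm$ be as in the proof of Lemma A.4, with this $m$. Lemma A.3 gives $|V(\xi,s)-V([\xi],s)|\le2TD$.

Colour each $i\ge1$ by the pair
$$F_i=f_{x_{ip}\cdots x_{(i+1)p-1}},\qquad B_i=\Big\{s:\ V([\xi_{ip}],s)>\tfrac12(\sup V+\inf V)\Big\}.$$
The colour is the same for both copies. It depends only on the $i$-th and $(i+1)$-th groups of $p$ noise variables. So the colours form a block factor with window $2$. By Lemma A.1, the colours of $i=1,\dots,\nu$ are all equal to some $(F,B)$ with probability at least $\beta=\beta(2,\nu,\nu^\nu2^\nu)$. This number does not depend on $T$.

On this event, $(s^+_{ip})_{i\le\nu}$ and $(s^-_{ip})_{i\le\nu}$ each consist of the first $\nu$ terms of an orbit of $F$. Both therefore contain the unique cycle of $F$, and $s^+_{ip}=s^-_{i'p}=s$ for some $i,i'\le\nu$.

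If $s\notin B$, then $\sup V-V(Z^+_{ip})\ge\Omega/2-2TD$. If $s\in B$, the same bound holds for $V(Z^-_{i'p})-\inf V$. On the other hand, (5) gives
$$\mathbb E\sum_{i=1}^\nu\Big[\big(\sup V-V(Z^+_{ip})\big)+\big(V(Z^-_{ip})-\inf V\big)\Big]\le2\nu(1+\nu p),$$
and all the summands are nonnegative. Hence
$$\Omega\le4TD+4\nu(1+\nu p)/\beta=O(T).$$
Lemma A.5 gives $\Delta_N(\mathfrak G(T))=O(\sqrt{T/N})$.

***Type I on $\mathfrak W(\vartheta)$.*** Let $\sigma$ denote the time shift. Condition (2) is equivalent to $|\operatorname{Cov}(G,F)|\le\vartheta\,\mathbb E|G|$ for all continuous $G$ depending on finitely many $q_t$ with $t\le0$. So $\mathfrak W(\vartheta)$ is weakly compact.

*Step 1: $\sigma^J$ is ergodic for each process in $\mathfrak W(\vartheta)$.* Let $G$ be a Lipschitz function of $q_{1-l},\dots,q_0$. The sum $\sum_{j=l}^nG\circ\sigma^{jJ}$ depends only on positive times, and its Lipschitz constant in the sense of (2) is bounded in $n$. Its covariance with $G$ is thus bounded in $n$. By the mean ergodic theorem, the projection of $G$ onto the $\sigma^J$-invariant functions is constant. Shifts of such $G$ are dense in $L^2$, which proves the step.

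*Step 2: each process in $\mathfrak W(\vartheta)$ has a unique stationary extension $(q_t,s_t)_{t\in\mathbb Z}$ with $s_{t+1}=f(s_t,x_t)$.* Existence follows by averaging over time and taking a weak limit. An extension is determined by the conditional law $\mu(q)\in\mathbb R^{\mathbb S}$ of $s_0$ given the whole sequence $q$. The difference $\zeta$ of two such laws has total mass zero and satisfies
$$\zeta(\sigma^pq)=(f_{x_0\cdots x_{p-1}})_*\,\zeta(q).$$
A map $F:\mathbb S\to\mathbb S$ with one cycle fixes no nonzero signed measure of mass zero. There are finitely many such maps. So there is $b>0$ with $\|F_*z-z\|\ge b\|z\|$ for all of them and all $z$ of mass zero.

Suppose that the law of $\zeta$ has a point $z\ne0$ in its support, and let $E=\{\|\zeta-z\|<\eta\}$. By Step 1, $E\cap\sigma^{-p}E$ has positive probability for some $p=jJ+1$ with $j\ge1$. By Lemma A.8, $p\notin\mathcal P$. Hence $b(\|z\|-\eta)\le2\eta$, which is false for small $\eta$. So $\zeta=0$.

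The extension is also ergodic. Since $q$ is ergodic, conditioning on an invariant event of positive probability gives another stationary extension of $q$, which must be the same one.

*Step 3: uniformity.* Let $\bar\psi(q)$ be the mean of $\psi$ under the extension of $q$. Suppose that $\mathbb E|\hat{\mathcal L}_{N_i}-\bar\psi_i(q^i)|\ge\varepsilon$ for some data $q^i\in\mathfrak W(\vartheta)$, costs $\psi_i$, initial states and $N_i\to\infty$. Pass to a subsequence with $q^i\to q$ in law and $\psi_i\to\psi$ uniformly.

By Step 2, the extensions of $q^i$ converge to the extension of $q$. So do the laws of the $i$-th trajectories viewed from a uniform time in $[0,N_i)$, because every limit point is a stationary extension of $q$.

For fixed $l$, the loss $\hat{\mathcal L}_{N_i}$ is within $l/N_i$ of the mean of the $l$-step averages that start at times in $[0,N_i)$. Therefore, under the extension of $q$,
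$$\varepsilon\le\mathbb E\Big|\frac1l\sum_{t<l}\psi(s_t,q_t)-\bar\psi(q)\Big|\quad\text{for every }l.$$
This contradicts ergodicity. Hence $\mathcal L=\bar\psi(q)$ always exists, and $\Delta_N(\mathfrak W(\vartheta))\to0$. ∎

## B The ReLU Example

**Proof of Theorem 5.3.** The network (4) preserves $\mathbb S=[0,5]\times[0,\tfrac52]^2\times[0,7]^2$. Its recurrent matrix satisfies
$$\|As\|^2=\tfrac12(s^1)^2+\tfrac12(s^2+s^3)^2+\tfrac12(s^4-s^5)^2\le\|s\|^2,$$
with equality at $(0,0,0,1,-1)$. So $\|A\|_2=1$, and the network is marginally stable with $C=1$.

For $t\ge2$ we have $a_t=|v_{t-1}-v_{t-2}|/4$. Under a constant input, the first three neurons are therefore constant from time $2$ on, and $\mu_{t+1}=(\mu_t+u)/2$. Hence $\operatorname{Lip}(f_x^j)=O(2^{-j})$. The network is thus frozen-ergodic, and case (c) holds with $\eta=1/2$.

If $z=\mu_t+u_t\ge0$, then (4) gives
$$\mu_{t+1}=\min\{z,\ (a_t+z)/2\}.\tag{7}$$
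We use the labels $y_t=1$ and the following inputs.

- For part 1, take $j=T-3$, $v_t=\kappa_j(e_{t-j},\dots,e_t)$ and $u_t=\mathbf 1\{v_{t-1}=v_{t-2}\}$. This is a block factor with window $T$.
- For part 2, take $v$ from (HL). Independently of $v$, take i.i.d. $u_t\in\{0,1\}$ with $\mathbb P(u_t=1)=1/(2N)$. This process is $1$-dependent.

Call the resulting law $\mathbb P_+$, and let $\mathbb P_-$ be the law with $u$ replaced by $-u$. In both parts $0<\mathbb P_+(u_0=1)\le1/(2N)$; in part 1 this is Lemma A.7.

*The generalisation losses exist.* In part 1 this follows from Theorem 5.1. In part 2 we have $a_t\le3/4$. On $\mu_t\ge0$, the update (7) is always non-expansive, and it has slope $1/2$ whenever $u_t=1$. So $\mu_t$ approaches a stationary process in mean.

*The two predictors are separated.* Under $\mathbb P_+$ we have $\mu_t\ge0$ for all $t$. If $u_t=1$, then $\mu_{t+1}\ge1/2$. If $t\ge2$ and $u_t=0$, then $a_t\ge1/4$, so $\mu_t\ge1/4$ implies $\mu_{t+1}\ge1/4$. Almost surely $u_t=1$ for some $t\ge2$. Hence $\mu_t\ge1/4$ for all large $t$.

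The absolute loss of $h_\pm$ is $(4\mp\mu_t)/8$. Therefore
$$\mathcal L(h_-)-\mathcal L(h_+)\ge1/16\quad\text{under }\mathbb P_+.$$
Changing the sign of $u$ swaps the last two neurons, so the roles of $h_+$ and $h_-$ are reversed under $\mathbb P_-$.

*The two laws are hard to distinguish.* Couple them through the same $v$ and $|u|$. With probability at least $1/2$ we have $u_0=\dots=u_{N-1}=0$, and then the two samples coincide. On this event the algorithm, run with the same internal randomness, makes the same choice for both samples. That choice is wrong under one of the two laws. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
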